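# Adversarial Model Selection Without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Pacchiano, Dann and Gentile (2022) derive high-probability model selection guarantees for adversarial bandits from base learners that are h-stable and extendable. We determine what remains without these conditions. Suppose two learners have high-probability regret $R_1\sqrt t$ and $R_2\sqrt t$ on two nested classes of reward functions. For $R_1\sqrt T\le B\le cR_2\sqrt T$, the optimal regret on the larger class, subject to regret $B$ on the smaller one, is

$$\min\Big\{T,\ \frac{R_1^2\,T^{3/2}}{B}+\frac{R_2^{4/3}\,T}{B^{1/3}}\Big\}$$

in the worst case, up to logarithmic factors. In particular, keeping the $\sqrt T$ guarantee of the smaller class can force nearly linear regret on the larger one, even when $R_2$ is polylogarithmic in $T$. If the smaller learner is h-stable, the first term disappears and the optimal exponent is $5/6$. The lower bounds hold for all learners, not only for black-box meta-algorithms.

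## 1 Introduction

A bandit learner facing a hierarchy of models would like to pay only for the smallest one that is correct. Pacchiano, Dann and Gentile (2022), henceforth PDG, showed how to do this against adversarial rewards with high probability. For two models of complexities $R_1\le R_2$, their algorithm Arbe has regret $\tilde O(R_1\sqrt T)$ on the first and $\tilde O(R_2^2\sqrt T/R_1)$ on the second. Their best-of-both-worlds theorem builds on this guarantee. Besides a regret bound, they ask two things of each base learner.

**h-stability** requires the bound to survive, up to a factor $\rho^{-1/2}$, when feedback arrives only with probability $\rho$.

**Extendability** requires the bound to survive the addition of a few arbitrary actions.

Both hold in their examples, and they look like conveniences of the analysis. Against an oblivious adversary, any learner becomes h-stable if it is run on the rounds with feedback alone. One may therefore expect the guarantee to hold for every hierarchy of learnable reward classes.

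We show that it does not, and we find the exact loss. The table gives the optimal worst-case regret on the larger model, given regret $B\le cR_2\sqrt T$ on the smaller one. Logarithms and the cap at $T$ are omitted.

| Assumed of the base learners | Regret on the larger model | Rate at $B=R_1\sqrt T$ |
|---|---|---|
| Both stable (earlier work) | $R_2^2T/B$ | $T^{1/2}$ |
| The smaller one is h-stable | $R_2^{4/3}T/B^{1/3}$ | $T^{5/6}$ |
| Regret bounds only | $R_1^2T^{3/2}/B+R_2^{4/3}T/B^{1/3}$ | $T$ |

We prove both bounds in each of the last two rows. The obstruction is that an adaptive adversary can make the best action in hindsight depend on which rounds were used for exploration.

**Related work.** The tradeoff in the first row goes back to Lattimore (2015) and to Corral (Agarwal et al., 2017). Zhu and Nowak (2022) and Marinov and Zimmert (2021) prove lower bounds of this shape for linear and contextual bandits. For fixed models, these increase the coefficient of $\sqrt T$ but leave the exponent unchanged.

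The closest negative result is Theorem 2 of Agarwal et al. (2017). It exhibits an environment and two base algorithms that no master following their suggestions can combine. That result concerns those particular algorithms. Our base learners have guarantees on every sequence from their classes, and our lower bounds exclude every algorithm. Auer and Chiang (2016) and Qian and Wei (2026) show that adaptivity obstructs other simultaneous guarantees in multi-armed bandits.

We borrow several ideas:

- Discarding whatever the learner has inspected is the sampling attack of Ben-Eliezer and Yogev (2020); see also Alon et al. (2021).
- Changing the instance once it has been explored appears in Marinov and Zimmert (2021).
- Experts indexed by their update times come from Ben-David et al. (2009), and chained exponential weights from Cesa-Bianchi and Lugosi (1999).
- Our upper bound finances larger bets from earlier gains, as in the phased aggression of Even-Dar et al. (2008).

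## 2 Problem Setting and Assumptions

We need no contexts, so policies are actions. Let $\Pi$ be a standard Borel action set and $\mathcal F$ a class of measurable functions $\Pi\to[0,1]$. In round $t$:

1. An *environment in $\mathcal F$* chooses $r_t\in\mathcal F$, using the past and its own randomness.
2. At the same time, the learner draws $a_t$ from a distribution determined by its past actions and rewards.
3. The learner observes $r_t(a_t)$.

Every randomized learner can be written in this form. Its regret is

$$\operatorname{Reg}(t)=\sup_{a\in\Pi}\sum_{j\le t}\big(r_j(a)-r_j(a_j)\big).$$

Fix a horizon $T\ge2$. Learners may depend on the confidence level $\delta\in(0,1/2]$, and $\tilde O$ hides absolute powers of $\ln(T/\delta)$. The next two definitions are those of PDG, imposed for every environment in a class.

**Definition 1 (Adapted).** A learner is *adapted* to $\mathcal F$ with complexity $R$ if, in every environment in $\mathcal F$, with probability at least $1-\delta$,
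$$\operatorname{Reg}(t)\le R\sqrt{t\ln(2t/\delta)}\qquad\text{for all }t\le T.$$

**Definition 2 (h-stability).** Suppose each reward is observed only when an independent coin of known bias $\rho$ lands heads, and the environment sees past coins. A learner is *h-stable* on $\mathcal F$ if, for every $\rho$, it satisfies Definition 1 in this protocol with $O(R/\sqrt\rho)$ in place of $R$.

### 2.1 Model selection without stability

An *$(R_1,R_2)$-problem* consists of classes $\mathcal F_1\subseteq\mathcal F_2$ on a common action set, and learners $\mathbb A_i$ adapted to $\mathcal F_i$ with complexity $R_i$. As in the nested linear example of PDG, a model restricts the rewards, and regret is measured against all actions. Throughout, $1\le R_1\le R_2\le\sqrt T$ and $R_1\sqrt T\le B\le R_2\sqrt T$. We write

$$\Psi_1=\frac{R_1^2T^{3/2}}{B},\qquad \Psi_2=\frac{R_2^{4/3}T}{B^{1/3}},\qquad \Psi=\Psi_1+\Psi_2 .$$

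Note that $\Psi_2\ge R_2T^{5/6}\ge B$. The letter $c$ denotes a sufficiently small positive absolute constant.

### 2.2 Games with messages

Our examples are described as games in which the environment chooses an *item*. Each action then receives a *score*, from a finite subset of $[-1,1]$, and a *message*. Items have type 1 or type 2.

Such a game becomes a bandit problem as follows. Fix a scale $\gamma\in(0,1/4]$ and a Borel injection $\varphi$ from messages to $[0,1]$. Take $\zeta\in(0,\gamma]$ smaller than every gap between values of $\gamma\cdot\text{score}$. The bandit actions are pairs $(a,k)$ with $k\in\{1,2,\dots\}$, and their reward is

$$\tfrac12+\gamma\cdot\text{score}-\zeta2^{-k}\varphi(\text{message}).$$

The reward carries exactly the score and the message. Every learner's regret is at least $\gamma$ times its regret in scores. A learner that uses $k=t$ exceeds this by at most $\gamma$. We may therefore work with scores. The class $\mathcal F_1$ consists of the type 1 items and $\mathcal F_2$ of all items.

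## 3 Lower Bounds on Model Selection Without Stability

### 3.1 An unstable small learner

**Theorem 1.** *Let $B\le c\min\{R_2\sqrt T,\ R_1T^{3/4}/\sqrt{\ln T}\}$. There are an $(R_1,R_2)$-problem and environments $\mathcal E_i$ in $\mathcal F_i$ such that every learner satisfies*
$$\mathbb P_{\mathcal E_2}\Big(\operatorname{Reg}(T)\ge c\min\{T,\Psi_1/\ln T\}\Big)\ \ge\ \mathbb P_{\mathcal E_1}\big(\operatorname{Reg}(T)\le B\big).$$
*The bounds of both base learners hold for all $t\in\mathbb N$, not only for $t\le T$.*

For example, take $R_1=1$, $R_2=\ln^4T$ and $B=\sqrt T\ln^3T$, with $T$ large. The adversarial bounds in both main theorems of PDG would give regret below $B$ on $\mathcal F_1$ and $\tilde O(\sqrt T)$ on $\mathcal F_2$. Theorem 1 shows that the first guarantee forces regret $\Omega(T/\ln^4T)$ on $\mathcal F_2$.

The game has parameters $\epsilon\in(0,1/2]$ and powers of two $\tau\le D$. Put $m=D/\tau$, and split $[D]$ into $m$ consecutive *windows* of length $\tau$.

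**Items.** A *secret* $s\in[0,1]^{2D}$ consists of *free keys* $\kappa_1,\dots,\kappa_D$ and *paid keys* $\lambda_1,\dots,\lambda_D$. An item consists of a secret $s$, a type, and a binary word $\sigma$ ending in 1. The length $i\in[D]$ of $\sigma$ is the item's *depth*.

**Messages.** An action consists of a bet, a finite *ring* $K\subset[0,1]$, and a set $S\subseteq[D]$. The ring *opens* the item in either of two cases:

- it contains $\kappa_j$ for some $j\ge i$;
- the item has type 1, and the ring contains $\lambda_j$ for some $j<i$ with $\sigma_j=1$.

An opened item is shown in full. Otherwise the round is *locked*, and the message is $(i,\kappa_i)$. A locked round with $i\in S$ is *skipped*, and its message also contains $\lambda_i$.

**Scores.** Let $w\in\{1,2,4,\dots,\tau\}$, and let $v$ be a binary word whose length is a multiple of $w$ and at most $D$. The *broom* $(v,w)$ is the set of prefixes of $v$, together with the extensions of $v$ by fewer than $w$ letters. There are two kinds of bets.

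- A window *hits* if it contains $i$. A hit earns $1-\epsilon$.
- A triple $(s',v,w)$ *hits* if $s'=s$ and $\sigma$ lies in the broom $(v,w)$. A hit earns 1. This bet also pays a fee of $(w-1)/\tau$ in every round.

A hit in a skipped round earns nothing. The score is the earning minus the fee.

**Why the models conflict.** Both hard environments show depth $t$ in round $t$, so following the windows earns $1-\epsilon$ per round. In $\mathcal E_2$, a hidden broom hits in every round, and a learner cannot afford to skip often. In $\mathcal E_1$, a hidden broom hits exactly the rounds that were not skipped. Each such round costs $\epsilon$, so a learner must skip most of the time. The two environments give identical feedback.

Most of the work lies in showing that $\mathcal F_1$ is learnable. The fees are large enough to let $\mathbb A_1$ skip, and small enough to let it compete with all brooms. The proof is in Appendix A.

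### 3.2 An unstable large learner

Even a trivial small model does not restore the $\sqrt T$ rate.

**Theorem 2.** *Let $B\le cR_2\sqrt T$. There are an $(R_1,R_2)$-problem with $\mathbb A_1$ h-stable, and environments $\mathcal E_i$ in $\mathcal F_i$, such that every learner satisfies*
$$\mathbb P_{\mathcal E_2}\Big(\operatorname{Reg}(T)\ge c\min\{T,\Psi_2\}\Big)\ \ge\ \mathbb P_{\mathcal E_1}\big(\operatorname{Reg}(T)\le B\big)-\tfrac18 .$$

In this example, a single known action is optimal throughout $\mathcal F_1$. The larger model can be tested cheaply, but only by testing in most rounds. The alternative is an expensive test that needs $n^2$ trials, where $n\approx R_2^2/\gamma^2$. Appendix B gives the construction.

## 4 Model Selection by Raising the Stake

We now match both lower bounds. Let $N=(B/R_2)^{4/3}$, and set

$$\rho=\frac{N}{4T},\qquad m_1=\Big\lceil \frac{B^2}{R_1^2T}\Big\rceil,\qquad m_2=\lceil\sqrt N\rceil,\qquad E=C\,\Psi\ln^C(T/\delta),$$

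where $C$ is a large absolute constant.

**Algorithm.** Play proceeds in stages. The *stake* $w$ starts at the largest power of two not exceeding $B/(4\Psi)$. Write $p=1-\rho-w\ge1/2$.

1. In each round, draw fresh proposals $a_t^1,a_t^2$ from the current distributions of $\mathbb A_1,\mathbb A_2$.
2. With probability $p$, play $a_t^1$ and update $\mathbb A_1$. With probability $\rho$, play $a_t^2$ and update $\mathbb A_2$. These are *training rounds*.
3. With probability $w$, let a two-armed Exp3-IX choose between the proposals, and update only Exp3-IX. These are *stake rounds*.
4. Restart $\mathbb A_2$ every $\lceil T/m_2\rceil$ rounds, regardless of stages. Restart $\mathbb A_1$ and Exp3-IX when a stage begins. Also restart $\mathbb A_1$ after every $\lceil wT/m_1\rceil$ stake rounds of the stage.
5. Let $X_0$ be the stage's reward in stake rounds, and $X_i$ its reward in training rounds of $\mathbb A_i$. End the stage when
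$$Z:=X_0-\frac wpX_1\ \ge\ 5wE.$$
If $w<1/4$, double $w$ and begin a new stage. Otherwise run a fresh $\mathbb A_2$ in all remaining rounds.

**Paying for the stake rounds.** On $\mathcal F_1$, neither base learner's guarantee covers the stake rounds. The restarts nevertheless bound their regret by $wE-Z$. A completed stage thus has negative regret on these rounds, enough to cover the risk of the next stage.

**Theorem 3.** *In every $(R_1,R_2)$-problem, with probability at least $1-\delta$, the algorithm has $\operatorname{Reg}(T)=\tilde O(B)$ in each environment in $\mathcal F_1$, and $\operatorname{Reg}(T)=\tilde O(\Psi_1+\Psi_2)$ in each environment in $\mathcal F_2$. If $\mathbb A_1$ is h-stable, a one-stage variant improves the second bound to $\tilde O(\Psi_2)$.*

The proof is in Appendix C. Together, the three theorems give the formula in the abstract. Indeed, when the extra restriction in Theorem 1 fails, $\Psi_1=\tilde O(B)=\tilde O(\Psi_2)$, and Theorem 2 suffices.

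## 5 Conclusions

The adversarial guarantees of PDG cannot be derived from regret bounds alone, by any algorithm. For two models, we have found the tradeoff that replaces them, up to logarithmic factors.

Our examples use very large action sets and carry information in the low-order digits of the rewards. They limit general theorems, and do not affect the linear and finite-policy examples of PDG. We leave open the tradeoff for more than two models, and the case where only the larger learner is h-stable.

## A Lower Bound for an Unstable Small Learner

The standard facts used in the appendices are collected in Appendix D. Theorem 1 rests on the following lemma.

**Lemma 4 (Base learners).** *There is an absolute constant $C_0\ge1$ such that the game of Section 3.1 has learners adapted to $\mathcal F_1$ and $\mathcal F_2$, for all $t\in\mathbb N$, with respective complexities*
$$C_0\gamma\big(\sqrt m\ln(2D)+\epsilon\sqrt\tau\big)\qquad\text{and}\qquad C_0\gamma\big(\sqrt m\ln(2D)+\epsilon\sqrt D\big).$$

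**Proof of Theorem 1.** Choose a power of two $D\in[T,2T)$. Let $\tau$ be the largest power of two not exceeding $(R_1T/(4C_0B))^2$. Since $R_1\sqrt T\le B\le cT$, we have $1\le\tau\le D$ and $m=\Theta(B^2/(R_1^2T))$. Set

$$\gamma=\min\Big\{\frac14,\ \frac{R_1}{2C_0\sqrt m\ln(2D)}\Big\},\qquad \epsilon=\frac{2B}{\gamma T}.$$

Then $\gamma T=\Theta(\min\{T,\Psi_1/\ln T\})$, and the restrictions on $B$ give $\epsilon\le1/2$. The complexities in Lemma 4 are at most $R_1$ and $R_1/2+2\sqrt2\,C_0B/\sqrt T\le R_2$.

Both environments draw one uniform secret $s$ and use it in all $T$ rounds.

- $\mathcal E_1$ shows the type 1 item with word $h_1\cdots h_{t-1}1$, where $h_j=0$ if round $j$ was skipped and $h_j=1$ otherwise.
- $\mathcal E_2$ shows the type 2 item with word $1^t$.

Run the learner on simulated feedback in which round $t$ has depth $t$, every round is locked, and no triple hits. Given the simulated past, all keys not yet shown are independent and uniform.

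In either environment, a key that opens item $t$ is a free key of depth at least $t$, or a paid key of an unskipped round. None of these has been shown. Almost surely, the learner's finite ring contains none of them, and its bet does not name $s$. By induction, both real runs agree with the simulation. In particular, the number $A$ of unskipped rounds has the same law in both, and the learner scores at most $(1-\epsilon)A$.

In $\mathcal E_1$, the bet $(s,h_1\cdots h_T,1)$ scores $A$. The regret is at least $\gamma\epsilon A=2BA/T$, so regret at most $B$ implies $A\le T/2$. In $\mathcal E_2$, the bet $(s,1^T,1)$ scores $T$. There, $A\le T/2$ implies regret at least $\gamma T/2$. ∎

### A.1 Competing with brooms

We first solve a full-information problem. In each round, a learner chooses a distribution over brooms and then sees $\sigma_t$. This is a word of length at most $D$, or a blank that lies in no broom. The broom $(v,w)$ scores $\mathbf 1\{\sigma_t\in(v,w)\}-(w-1)/\tau$. We call $w$ its *width*.

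**Lemma 5.** *For each $H$, there is a learner whose expected score, on every sequence and at every time $t\le H$, is at least that of the best broom minus $O(\ln(2D)\sqrt{mH\ln(2H)})$.*

**Proof.** Let $\eta=\sqrt{mH\ln(2H)}$. The claim is trivial if $\eta>H$. Otherwise, let $w_0$ be the smallest width that is at least $\tau\eta/H$. Then

$$\frac{D}{w_0}\ln(2H)\le\eta,\qquad \frac{(w_0-1)H}{\tau}\le2\eta. \tag{1}$$

Write $\lfloor\sigma\rfloor_w$ for the longest prefix of $\sigma$ whose length is a multiple of $w$. A *tracker* of width $w$ is indexed by a set $J\subseteq[H]$ with $|J|\le D/w$. In round $t$ it holds the broom $(\lfloor\sigma_j\rfloor_w,w)$, where $j$ is the last element of $J$ before $t$. It uses the empty word if there is no such $j$ or if $\sigma_j$ is blank. There are at most $(H+1)^{D/w}$ trackers of width $w$.

*The learner.* Build a tree whose root has the trackers of width $\tau$ as children. A node of width $2w>w_0$ has one child for each tracker of width $w$. When the node holds $(v,2w)$, the child holds its tracker's broom if that is contained in $(v,2w)$, and holds $(v,w)$ otherwise. Thus brooms are nested along every branch.

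A leaf plays its own broom. Every other non-root node runs Hedge over its own broom and the distributions of its children. The root runs Hedge over its children, and its distribution is played.

The root has regret $O(\eta)$. At an internal node of width $w$ holding the broom $b_t$, give each option the loss
$$\mathbf 1\{\sigma_t\in b_t\}-\text{expected score}.$$
By nestedness, these losses lie in $[0,2]$. The node's own broom has total loss at most $wH/\tau$. By Fact D.1 and (1), the node's regret against each option is

$$O\Big(\sqrt{\frac{wH}{\tau}\cdot\frac Dw\ln(2H)}+\frac Dw\ln(2H)\Big)=O(\eta).$$

Summing along a branch, the root has regret $O(\eta\ln(2D))$ against the brooms held by any node.

*A good node.* Fix a broom $(v^\star,w^\star)$, and call $\sigma_t$ a hit if it lies in this broom. Let $u_t$ be a longest hit before round $t$, or the empty word if there is none. For $w\ge w_1:=\max\{w^\star,w_0\}$, define
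$$b_t^w=(\lfloor u_t\rfloor_w,w).$$
For every hit $\sigma$, the word $\lfloor\sigma\rfloor_w$ is a prefix of $v^\star$. Hence $b_t^w$ changes only when this prefix grows, which happens at most $D/w$ times. It is therefore a tracker. Since $b_t^w\subseteq b_t^{2w}$, these trackers form a branch of the tree.

Suppose $\sigma_t$ is a hit that does not make the prefix grow. If $\lfloor\sigma_t\rfloor_w=\lfloor u_t\rfloor_w$, then $\sigma_t\in b_t^w$. Otherwise $\sigma_t$ is shorter than $\lfloor u_t\rfloor_w$. It is then a prefix of $v^\star$, and so of $\lfloor u_t\rfloor_w$, which again gives $\sigma_t\in b_t^w$.

The node of width $w_1$ thus misses at most $D/w_0$ hits. It pays at most $(w_0-1)H/\tau$ more in fees than $(v^\star,w^\star)$. Both quantities are $O(\eta)$ by (1). ∎

### A.2 Proof of Lemma 4

By Fact D.3, it suffices to treat an epoch of known length $H$. Skipping never raises a score, so we only compare with actions that do not skip.

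Both learners keep every key seen during the epoch on their ring. A secret is *known* once an item carrying it has been opened. The free keys ensure two properties.

- **(K1)** Every item with a known secret is opened.
- **(K2)** The locked rounds with any given secret have strictly increasing depths.

**A common subroutine.** An expert is given by a nondecreasing schedule $[H]\to[m]$ of windows and a round $t^\star\in[H]$. It follows its schedule through round $t^\star$. If an item was opened in that round, the expert afterwards bets on that item's secret. It chooses brooms by Lemma 5, treating items with other secrets as blanks. If no item was opened, it continues with its schedule.

There are at most $(H+1)^{m+1}$ experts. All use the learner's ring and skip set, which may depend on the past. By (K1), every expert's expected score can be computed from the messages. The subroutine runs Hedge over the experts and samples a bet.

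A *phase* is an interval in which the subroutine runs without restarting. A restart resets Hedge and the broom learners. It keeps the keys and the round numbers, so $t^\star$ may lie in an earlier phase. We use at most two phases. Let
$$\beta=C\ln(2D)\sqrt{mH\ln(2H/\delta)}.$$
By Hedge and Azuma's inequality, with probability $1-\delta$ the regret against every expert is at most $\beta/2$ on every initial part of either phase.

On this event, the regret in a phase against a window is at most

$$\beta+\#\{\text{its hits in rounds skipped by the learner}\}. \tag{2}$$

Against a triple $(s,v,w)$, it is at most

$$\beta+n_{\rm skip}+\epsilon\, n_{\rm lock}-\frac{w-1}{\tau}\,n_{\rm unk}. \tag{3}$$

Here $n_{\rm skip}$ counts the triple's hits in skipped rounds, and $n_{\rm lock}$ counts its hits in locked, unskipped rounds. The number $n_{\rm unk}$ counts the rounds at whose start $s$ is unknown.

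To prove (3), let $t^\star$ be the round in which $s$ becomes known, or $H$ if there is none. By (K2), some schedule hits every locked round with secret $s$. The corresponding expert pays no fee through round $t^\star$. Relative to the triple's earnings, it loses $\epsilon$ on each locked, unskipped hit, 1 on each skipped hit, and at most 1 in round $t^\star$. Afterwards no item with secret $s$ is skipped, by (K1), and Lemma 5 applies.

**The learner $\mathbb A_2$.** Use one phase and never skip. By (K2), $n_{\rm lock}\le\min\{H,D\}$. The regret is therefore at most $\beta+\epsilon\sqrt{HD}$.

**The learner $\mathbb A_1$.** Let $L=\sqrt{H\tau}$. In the first phase, never skip. End this phase when the learner's total score reaches $2L$. Call a window *busy* once it has contained the depth in at least $L$ rounds of the epoch. In the second phase, let the skip set be the union of the windows that are not busy.

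If there is a second phase, the first one lasted at least $2L$ rounds. Then $H\ge2L$, which implies $L\ge2\tau$.

*Regret against a window.* If there is no second phase, or the window is busy when that phase begins, none of its hits is skipped. Then (2) gives regret at most $2\beta$. Otherwise, its first-phase hits and its skipped hits together number at most $\lceil L\rceil\le2L$. The learner's first-phase score covers them, and (2) for the second phase gives total regret at most $\beta$.

*Regret against a triple $(s,v,w)$.* We bound the terms of (3).

In the first phase, some schedule scores at least $(1-\epsilon)n_{\rm lock}$, while the learner scores at most $2L+1$. Hence $n_{\rm lock}=O(L+\beta)$ in that phase.

In the second phase, the locked, unskipped hits have distinct depths, all in busy windows. There are at most $H/L$ busy windows, so $n_{\rm lock}\le\tau H/L=L$.

It remains to pay for the skipped hits. Suppose one of them, of depth $j$, is a prefix of $v$. Words end in 1, so $v_j=1$, and the learner obtains $\kappa_j$ and $\lambda_j$. Every later hit is then opened. If its depth is at most $j$, then $\kappa_j$ opens it. Otherwise its $j$th letter is 1, and $\lambda_j$ opens it because it has type 1.

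So at most one skipped hit is a prefix of $v$. The others have distinct depths in $\{|v|+1,\dots,|v|+w-1\}$, which gives $n_{\rm skip}\le w$. If any hit is skipped, then $s$ was unknown throughout the first phase, which lasted at least $\tau$ rounds. The last term of (3) for that phase is then at most $-(w-1)$. This cancels all skipped hits but one.

The regret of $\mathbb A_1$ is therefore $O(\beta+\epsilon\sqrt{H\tau})$. Fact D.3 and Section 2.2 complete the proof. ∎

## B Lower Bound for an Unstable Large Learner

The game has parameters $n\in\mathbb N$ and $\epsilon\in(0,1]$.

**Items.** A secret $s$ now assigns a key $s(\sigma)\in[0,1]$ to every binary word of length at most $T$. A *chain* is a sequence $\pi=((s_1,v_1),\dots,(s_k,v_k))$ of secrets and such words, with $0\le k\le n$. An item consists of a *pair* $(\pi,s)$, a word $\sigma$, an index $j\in[n]$ and a type.

**Actions.** There are three kinds.

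- *Rest* scores 0 and has an empty message.
- *Watch* carries a finite ring and scores $-\epsilon$. It shows $(\sigma,s(\sigma))$. If the ring contains $s(\sigma')$ for some prefix or extension $\sigma'$ of $\sigma$, including $\sigma$ itself, the item is opened and shown in full.
- *Bet* carries a ring, a guess in $[n]$ and a pair. It shows what watching would show, and also shows the item's pair if the guess equals $j$. It scores 1 if it hits an item of type 2, and $-1$ otherwise.

A bet on $(\pi,s)$, with $\pi$ as above, hits the following items:

- at *level* $i\le k$, those with pair $(\pi_{<i},s_i)$ whose word is a prefix of $v_i$;
- at *level* $k+1$, all those with pair $(\pi,s)$.

Resting is optimal on every type 1 item. The learner that always rests is thus adapted and h-stable on $\mathcal F_1$.

**Lemma 6.** *Some learner is adapted to $\mathcal F_2$ with complexity $C_1\gamma(\sqrt n+\epsilon\sqrt T)$, for an absolute constant $C_1$.*

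**Proof of Theorem 2.** For a small absolute constant $c_1$, set

$$\gamma=\min\Big\{\frac14,\ c_1\Big(\frac{R_2^4}{B}\Big)^{1/3}\Big\},\qquad n=\Big\lceil\sqrt{8B/\gamma}\Big\rceil,\qquad \epsilon=\frac{8B}{\gamma T}.$$

Since $\gamma\sqrt n=O(B^{1/4}\gamma^{3/4})$, we can choose $c_1$ so that $C_1\gamma\sqrt n\le R_2/2$. For small $c$, we also have $C_1\gamma\epsilon\sqrt T\le R_2/2$ and $\epsilon\le1$. Lemma 6 then gives an $(R_1,R_2)$-problem.

The environment $\mathcal E_i$ uses type $i$, and the two are otherwise identical. Start with the empty chain and a uniform secret. In round $t$, use the current pair, a fresh uniform index, and the word $h_1\cdots h_{t-1}1$. Here $h_j=1$ if the learner rested in round $j$, and $h_j=0$ otherwise. After each of the first $n$ correct guesses, append $(s,h_1\cdots h_t)$ to the chain and draw a fresh secret.

Consider play up to the $(n+1)$st correct guess. At the start of round $t$, the only keys shown from the current secret belong to words $h_1\cdots h_{j-1}1$ with $h_j=0$. None of these is a prefix or an extension of the current word. As in Appendix A, almost surely no ring opens an item and no bet hits. The two runs can therefore be coupled to agree up to that guess.

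Suppose the regret in $\mathcal E_1$ is at most $B$. Then there are at most $B/\gamma\le\min\{n^2,T\}/8$ bets and at most $T/8$ watches. By Markov's inequality, the first $\lfloor n^2/8\rfloor$ bets contain more than $n$ correct guesses with probability at most $1/8$.

Outside this event, the two runs agree throughout and the learner scores at most 0. In $\mathcal E_2$, a bet on the final pair hits every round in which the learner rested. It scores at least $3T/4-T/4$, so the regret is at least $\gamma T/2$. ∎

### B.1 Proof of Lemma 6

Fix an epoch length $H\le T$, and let $\eta=\sqrt{nH\ln(2H/\delta)}$. We prove regret $O(\eta+\epsilon H)$ in scores, which suffices by Fact D.3. We may assume $\eta\le H$, so that $n=O(\eta)$.

The learner never rests. Its ring contains all keys seen so far, including all keys of every secret that has appeared in a message. A round is *disclosed* if its item's pair is shown.

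For each $J\subseteq[H]$ with $|J|\le n+1$, an expert bets on the pair from the last disclosed round in $J$. It watches while there is no such round. If an expert's bet hits, the item's secret has appeared before, so the item is opened. All expert scores are therefore observable.

With probability $\eta/H$, the learner makes an arbitrary bet with a uniform guess. Otherwise it follows Hedge over the experts. With probability $1-\delta/2$, its regret against all experts is $O(\eta)$ throughout the epoch. The expert $J=\emptyset$ handles the rest and watch actions, at an extra cost of at most $\epsilon H$.

Now fix a bet whose chain has length $k$. Its hits at a level $i\le k$ share a secret, and their words are prefixes of $v_i$. The second such hit is therefore opened.

Its hits at level $k+1$ all have the same pair. Each round is disclosed with conditional probability at least $\eta/(nH)$. Take a union bound over the round in which a pair first appears. With probability at least
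$$1-He^{-\eta^2/(nH)}=1-\delta/2,$$
no pair has its first $\lceil\eta\rceil$ occurrences all undisclosed.

Let $J$ consist of the disclosed hits whose level exceeds that of all earlier disclosed hits. Then $|J|\le n+1$. After a hit of level $i$ is disclosed, this expert hits everything that the fixed bet hits at levels up to $i$. It thus misses at most $2n+\lceil\eta\rceil$ hits. Each costs at most 2, and in all other rounds the expert scores at least as much as the fixed bet. ∎

## C Analysis of the Meta-Algorithm

The main tool replaces the best action in hindsight by a benchmark that is determined before it is used and changes rarely. Write $r(q)=\mathbb E_{a\sim q}\,r(a)$.

**Lemma 7 (Predictable benchmark).** *Suppose some learner is adapted to $\mathcal F$ with complexity $R$. Cut a sequence $r_1,r_2,\ldots\in\mathcal F$ into consecutive groups of size $\ell$. There are distributions $q_j$, each a fixed function of the groups before the $j$th, such that for every $k\ge1$ and $t\le\min\{k\ell,T\}$,*
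$$\sup_a\sum_{i\le t}r_i(a)\le\sum_{i\le t}r_i(q_{\lceil i/\ell\rceil})+\tilde O(R\ell\sqrt k).$$

**Proof.** Pick one function uniformly from each group, independently. Run the learner on the picks with $\delta=1/T$, and let $q_j$ be the law of its $j$th action. This law depends only on earlier groups, and the action is independent of the $j$th pick.

Let $\bar r_j$ be the average of group $j$. For every $a$, the sum of $\bar r_j(a)-\bar r_j(q_j)$ over complete groups is at most the learner's expected regret, which is $\tilde O(R\sqrt k)$. Multiply by $\ell$, and add $\ell$ for an incomplete group. ∎

The lemma holds for every sequence, so it applies pathwise to adaptive environments.

**Proof of Theorem 3.** We use the following relations:
$$1\le N\le T,\quad R_2N^{3/4}=B,\quad R_2TN^{-1/4}=\Psi_2,\quad \rho\Psi_2=B/4,\quad \sqrt T\le B\le8w\Psi.$$
There are $O(\ln T)$ stages.

Proposals are fresh draws. Each copy of a base learner therefore faces, on its training rounds, an environment in the sense of Section 2: that environment can simulate everything else. A union bound makes all applicable regret guarantees hold together.

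We also use the following consequence of Azuma's inequality. Let $y_t\in[0,1]$ be determined before the kind of round $t$ is drawn. On any interval, the sum of $y_t$ over rounds of one kind is within $\tilde O(B)$ of the sum of $y_t$ weighted by the probability of that kind. Finally, by Chernoff's bound, $\mathbb A_2$ has $\tilde O(N)$ training rounds, and a stage has $\tilde O(wT+1)$ stake rounds. We work on the event that all these statements hold. None of their hidden factors depends on $E$.

**The proposals of $\mathbb A_2$.** By Cauchy–Schwarz, the regret bounds of the copies of $\mathbb A_2$ on their training rounds sum to

$$\tilde O(R_2\sqrt{m_2N})=\tilde O(B). \tag{4}$$

Apply Lemma 7 to all rounds, with $\ell=\lceil T/m_2\rceil$. The benchmark loses at most $\tilde O(R_2T/\sqrt{m_2})=\tilde O(\Psi_2)$ to the best action. It is constant during each copy of $\mathbb A_2$, so (4) bounds its advantage over $a_t^2$ on training rounds. By concentration, its advantage on all rounds is $\tilde O(B/\rho)$. Up to the final switch, we thus have

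$$\sup_a\sum_{j\le t}\big(r_j(a)-r_j(a_j^2)\big)\le\tilde O(\Psi_2). \tag{5}$$

**One stage.** Let $P_i$ be the sum of $r_t(a_t^i)$ over all rounds of the stage so far. Concentration and Fact D.2 give

$$X_1=pP_1\pm\tilde O(B),\qquad X_2=\rho P_2\pm\tilde O(B),\qquad X_0\ge w\max\{P_1,P_2\}-\tilde O(B). \tag{6}$$

Consequently,

$$Z\ge w(P_2-P_1)_+-\tilde O(B). \tag{7}$$

**Regret on $\mathcal F_2$.** The stopping rule ensures $Z\le5wE+1$. By (7), $(P_2-P_1)_+=\tilde O(\Psi)$. By (6), the stage then collects at least $P_2-\tilde O(\Psi)$. Sum over stages and use (5). The final run of $\mathbb A_2$ adds $\tilde O(R_2\sqrt T)=\tilde O(\Psi)$.

**Regret on $\mathcal F_1$.** The regret is at most the sum of the regrets on the parts of any partition of the rounds. The training rounds of $\mathbb A_2$ contribute $\tilde O(B)$, by (4). Each stage has $\tilde O(m_1)$ copies of $\mathbb A_1$, whose training rounds contribute $\tilde O(R_1\sqrt{m_1T})=\tilde O(B)$.

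For the stake rounds of a stage, apply Lemma 7 to those rounds alone, using $\mathbb A_1$ and $\ell=\lceil wT/m_1\rceil$. Its error term is
$$\tilde O(R_1\ell\sqrt{m_1})=\tilde O(w\Psi_1+B)=\tilde O(w\Psi).$$
For each round $t$ of the stage, let $Q_t$ be the benchmark that would be used if $t$ were a stake round. It is determined by the past, and is constant during each copy of $\mathbb A_1$. Hence

$$\begin{aligned}
\sup_a\sum_{\text{stake}}r_t(a)
&\le\sum_{\text{stake}}r_t(Q_t)+\tilde O(w\Psi)&&\text{(Lemma 7)}\\
&\le\frac wp\sum_{\text{training }\mathbb A_1}r_t(Q_t)+\tilde O(w\Psi)&&\text{(concentration)}\\
&\le\frac wpX_1+\tilde O(w\Psi)&&\text{(regret of the copies).}
\end{aligned}$$

For $C$ large enough, the regret on these stake rounds is at most $wE-Z$, and (7) gives $Z\ge-wE$. So a completed stage contributes at most $-4wE$, and an unfinished one at most $2wE$.

If the unfinished stage is the first, its contribution is $\tilde O(B)$. Otherwise the preceding stage, which had half the stake, cancels it. If all stages are completed, the last contributes at most $-E$, which covers the final run of $\mathbb A_2$. The total regret is $\tilde O(B)$.

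**The h-stable case.** Use a single stage with $w=1/4$, and replace $\Psi$ by $\Psi_2$ in $E$. Run $\mathbb A_1$ without restarts, in the protocol of Definition 2 with feedback probability $p$. The analysis on $\mathcal F_2$ is unchanged and now gives $\tilde O(\Psi_2)$.

On $\mathcal F_1$, let $F$ be the reward of the best action in the stage. Stability gives $P_1\ge F-\tilde O(B)$, and (5) gives $\rho P_2\ge\rho F-\tilde O(B)$. By (6), the collected reward is

$$Z+\Big(1+\frac wp\Big)X_1+X_2\ \ge\ Z+(1-\rho)P_1+\rho P_2-\tilde O(B)\ \ge\ Z+F-\tilde O(B).$$

We always have $Z\ge-\tilde O(B)$. If the stage ends, then $Z\ge E$, which covers the final run of $\mathbb A_2$. ∎

## D Standard Facts

**Fact D.1 (Freund and Schapire, 1997).** Consider $K$ experts with losses in $[0,1]$. Suppose some expert has total loss at most a known number $\bar L$. Suitably tuned Hedge has expected loss exceeding that of the best expert by at most $\sqrt{2\bar L\ln K}+\ln K$, on every such sequence and at every time. We apply this after rescaling the losses.

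**Fact D.2 (Neu, 2015, Theorem 1).** With two arms and an adaptive adversary, anytime Exp3-IX has regret $O(\sqrt t\,\ln(2/\delta))$ at any fixed time $t$, with probability at least $1-\delta$. A union bound gives $\tilde O(\sqrt T)$ at all times up to $T$.

**Fact D.3 (Doubling).** Suppose that, for each $H$ and $\delta$, some learner has regret at most $R\sqrt{H\ln(2H/\delta)}$ at all times up to $H$, with probability $1-\delta$, in every environment in $\mathcal F$. Run it in epochs of length $H=1,2,4,\dots$ with confidence $\delta/(2H)$. Summing over epochs gives regret $O(R\sqrt{t\ln(2t/\delta)})$ for all $t$, with probability $1-\delta$. Up to time $t$, only epochs with $H\le t$ are used.
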